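\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathbb{T}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Recovering a time scale from the optimal values\\ of a quadratic delta-nabla problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A delta-nabla functional is the product of a delta integral and a nabla integral. We ask whether its infimum, as a function of the terminal condition, determines the time scale. We take the Lagrangian $1+y^2+v^2$ in both factors, zero initial condition, and time scales with given endpoints. The answer is yes, whatever the structure of the time scale, and any infinite set of positive terminal conditions suffices. This fails when the two factors are minimized separately. We also prove a logarithmic stability estimate in the Hausdorff distance, and show that no H\"older estimate holds.
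\end{abstract}


\section{Introduction}

The calculus of variations on a time scale $\T$ has a delta version \cite{B} and a nabla version \cite{NT}. They deal, respectively, with
\[
\J_\Delta(y)=\int_a^b L\left(t,y^\sigma(t),y^\Delta(t)\right)\Delta t ,\qquad
\J_\nabla(y)=\int_a^b L\left(t,y^\rho(t),y^\nabla(t)\right)\nabla t .
\]
Malinowska and Torres \cite{MT} joined the two by multiplying a functional of each kind, and found the Euler-Lagrange equations of the product (for $\T=\mathbb{R}$ see \cite{CLP}). Isoperimetric constraints \cite{MT2} and general compositions \cite{DT1} were treated later. In these works the time scale is given. It is also given in the inverse variational problems surveyed in \cite{DT2}, where the unknown is the Lagrangian, and in the inverse spectral problem of \cite{BKY}, where the unknown is a potential on a finite union of intervals.

Here the unknown is the time scale, and the data are optimal values. For a single quadratic integral such data say very little, since the optimal value is a polynomial of degree two in the boundary conditions. We show that the product behaves differently. Let $L(t,y,v)=1+y^2+v^2$, fix the endpoints of $\T$, and let $V_\T(\beta)$ be the infimum of $\J_\Delta\J_\nabla$ subject to $y(a)=0$ and $y(b)=\beta$. Then the values of $V_\T$ at any infinite set of positive $\beta$ determine $\T$. If $\T$ has $N$ boundary points, then any $2N-1$ of these values distinguish it from all other time scales with the same endpoints (Theorem~\ref{thm:uniq}). An error $\varepsilon$ in $V_\T$ on $[0,1]$ causes an error $O(|\log\varepsilon|^{-1/30})$ in $\T$, and the exponent $1/30$ cannot be replaced by $1$ (Theorem~\ref{thm:stab}).

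The reason is that the product contains a hidden spectral parameter. The closest earlier results thus come from the inverse spectral theory of the string $-u''=zu\omega$. The Weyl function determines $\omega$: this is due to Krein for positive measures (see \cite{KK}), and it holds for signed measures, and more generally, by the work of Eckhardt and Kostenko \cite{EK}, which rests on de Branges' theory \cite{dB}. See also Eckhardt \cite{E}, and \cite{ET} for equations on time scales as equations with measure coefficients.

Three further things are needed for our problem. First, the spectral parameter is not observed and has to be extracted from $V_\T$. Second, our $\omega$ comes from the \emph{difference} of the delta and nabla measures. It vanishes inside every interval and every run of equal steps, and it is seen in a coordinate that depends on the unknown $\T$. Third, the continuity results of \cite{E,EK} give no rate, so we prove one for the strings that occur here.


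\section{Our goal}

We put $a=0$ and fix $b>0$. Let $\mathcal{T}$ be the family of all closed sets $\T$ with $\{0,b\}\subset\T\subset[0,b]$, and let $d_H$ be the Hausdorff distance. For $\T\in\mathcal{T}$ consider
\begin{gather*}
\J_\Delta(y)=\int_0^b\left(1+(y^\sigma)^2+(y^\Delta)^2\right)\Delta t ,\qquad
\J_\nabla(y)=\int_0^b\left(1+(y^\rho)^2+(y^\nabla)^2\right)\nabla t ,\\
V_\T(\beta)=\inf\left\{\J_\Delta(y)\J_\nabla(y):\ y\in C^1_\diamond,\ y(0)=0,\ y(b)=\beta\right\}.
\end{gather*}
As in \cite{MT}, $C^1_\diamond$ consists of the real functions on $\T$ whose delta and nabla derivatives exist and are continuous, on $\T^\kappa$ and $\T_\kappa$ respectively. The infimum is not required to be attained.

\medskip

The question is this: \emph{does $V_\T$ determine $\T$, and how stably?}

\medskip

A \emph{gap} of $\T$ is a component $(s,t)$ of $[0,b]\setminus\T$, and $\sum_{(s,t)}$ is a sum over all gaps. The \emph{gap function} $g:[0,b]\to[0,b]$ equals $t-s$ on each gap $(s,t)$ and $0$ on $\T$. The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on $b$ or, in statements about general strings, only on the bound $M$ introduced below. When two time scales or two strings are compared, the associated objects carry the indices $1$ and $2$.


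\section{Preliminaries to the inverse problem}

A \emph{string} is a pair $(\ell,\omega)$, where $\ell>0$ and $\omega$ is a finite signed Borel measure on $[0,\ell)$. We write $w(x)=\omega([0,x))$. The class $\mathcal{S}_M$ is defined by $1/M\le\ell\le M$ and $|\omega|([0,\ell))\le M$. Let $\theta(x,z)$ and $\varphi(x,z)$ be the solutions of
\begin{equation}\label{eq:volt}
u(x)=u_0(x)-z\int_{[0,x)}(x-s)u(s)\,d\omega(s),\qquad 0\le x\le \ell,
\end{equation}
with $u_0(x)=1$ and $u_0(x)=x$, respectively. In $\mathcal{S}_M$, the $n$th term of the iteration series is at most $K(M^2|z|)^n/(n!)^2$ in modulus. Hence $\theta$ and $\varphi$ are entire in $z$, real for real $z$, and
\begin{equation}\label{eq:growth}
|\theta|+|\varphi|+|\theta_x|+|\varphi_x|\le Ke^{K\sqrt{|z|}} .
\end{equation}
Here the derivatives are taken from the left, and $\theta\varphi_x-\theta_x\varphi=1$. The \emph{Weyl function} and the diagonal of the Green function are
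\[
m(z)=\frac{\theta(\ell,z)}{\varphi(\ell,z)},\qquad
G(x,z)=\varphi(x,z)\bigl(\theta(x,z)-m(z)\varphi(x,z)\bigr).
\]
Give $H^1_0(0,\ell)$ the inner product $\langle u,v\rangle=\int u'\bar v'$. Let $A$ be the compact self-adjoint operator with $\langle Au,v\rangle=\int u\bar v\,d\omega$, so that $\|A\|\le K$. The following facts are standard (cf.\ \cite[Section~5]{EK}, where the Weyl function is our $-m(z)/z$).

\begin{lemma}\label{lem:rep}
For a string in $\mathcal{S}_M$ and $0<x<\ell$,
\begin{equation}\label{eq:rep}
m(z)=\frac1\ell-d_0z-z^2\int\frac{d\lambda(\xi)}{1-z\xi},\qquad
G(x,z)=\int\frac{d\nu_x(\xi)}{1-z\xi}.
\end{equation}
Here $|d_0|\le K$, and $\lambda$, $\nu_x$ are nonnegative measures of mass at most $K$ on the spectrum of $A$. If $\omega|_{(0,\ell)}$ is carried by $n$ points, then $\lambda$ is carried by at most $n$ points. If $z$ is real and $1-zA>0$, then
\begin{equation}\label{eq:dir}
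m(z)=\min\left\{\int_0^\ell u'^2dx-z\int u^2d\omega:\ u\in H^1,\ u(0)=1,\ u(\ell)=0\right\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_*=1-x/\ell$, and define $f\in H_0^1$ by $\langle f,v\rangle=\int u_*\bar v\,d\omega$. The solution $\psi=\theta-m\varphi$ has boundary values $1$ and $0$, so $\psi=u_*+z(1-zA)^{-1}f$. Equation \eqref{eq:volt} at $x=\ell$ gives $m=1/\ell-z\int u_*\psi\,d\omega$. This is the first formula, with $\lambda$ the spectral measure of $f$. The second is $G(x,z)=\langle(1-zA)^{-1}k_x,k_x\rangle$, where $k_x$ represents evaluation at $x$ and $\|k_x\|^2\le\ell$. If $\omega|_{(0,\ell)}$ is carried by $x_1,\dots,x_n$, then $f$ lies in the $A$-invariant span of $k_{x_1},\dots,k_{x_n}$. Finally, the minimizer in \eqref{eq:dir} is $\psi$, and integration by parts gives the value $m(z)$.
\end{proof}

Put $\Gamma(z)=|z|/|\im z|$, so that $|1-z\xi|^{-1}\le\Gamma(z)$ for real $\xi$. From \eqref{eq:growth}, \eqref{eq:rep} and the identity $1/\varphi=m\varphi_x-\theta_x$ at $x=\ell$ we get
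\begin{equation}\label{eq:bounds}
|m(z)|+\frac1{|\varphi(\ell,z)|}\le Ke^{K\sqrt{|z|}}\,\Gamma(z),\qquad |G(x,z)|\le K\Gamma(z).
\end{equation}
The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:CS}
|G(x,it)|^2\le K\int\frac{d\nu_x(\xi)}{1+t^2\xi^2}=K\re G(x,it),\qquad t\in\mathbb{R}.
\end{equation}

We need two facts about analytic functions. The second is a version, for a disc, of the lemma on which de Branges based his ordering theorem \cite{dB}.

\begin{lemma}\label{lem:weight}
If $f$ is analytic on $|z|\le 2R$ and $|f|\le B\Gamma^2$ on $|z|=2R$, then $|f|\le 8B$ on $|z|\le R$.
\end{lemma}

\begin{proof}
On the circle $|z|=2R$ we have $|1-z^2/(4R^2)|=2/\Gamma(z)$. Apply the maximum principle to $(1-z^2/(4R^2))^2f(z)$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $B,R\ge1$. Let $f_1,f_2$ be analytic and bounded by $Be^{B\sqrt R}$ on $|z|\le R$, and suppose that $\min(|f_1|,|f_2|)\le B$ wherever $\Gamma\le2$. Then one of $f_1,f_2$ is bounded by $3B$ on $|z|\le c_BR^{1/3}$, where $c_B>0$ depends only on $B$.
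\end{lemma}

\begin{proof}
Let $r\le R/8$, and suppose that $|f_j(\zeta_j)|>3B$ with $|\zeta_j|\le r$ for $j=1,2$. Let $\Omega_j$ be the component of $\{|z|<R:|f_j(z)|>B\}$ containing $\zeta_j$. By the maximum principle it reaches $|z|=R$. Let $\vartheta_j(t)$ be the angular measure of $\Omega_j\cap\{|z|=t\}$, with $\vartheta_j(t)=\infty$ if $\Omega_j$ contains the whole circle. Tsuji's inequality \cite[Theorem~III.67 and its corollary]{Ts} says that the harmonic measure of $|z|=R$ in $\Omega_j$, at $\zeta_j$, is at most
\[
C\exp\left(-\pi\int_{2r}^{R/2}\frac{dt}{t\,\vartheta_j(t)}\right),
\]
with $C$ absolute. Since $\log(|f_j(\zeta_j)|/B)>1$, this harmonic measure is at least $1/(B\sqrt R)$.

The sets $\Omega_1$ and $\Omega_2$ meet only where $\Gamma>2$, that is, in sectors of total angle $2\pi/3$. So for each $t$ either $\vartheta_1+\vartheta_2\le8\pi/3$, or one $\vartheta_j$ is infinite and the other is at most $2\pi/3$. In both cases $\pi/\vartheta_1+\pi/\vartheta_2\ge3/2$. Multiplying the two estimates gives $1\le C^2B^2R(4r/R)^{3/2}$. This is false when $r$ is a small enough multiple of $R^{1/3}$.
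\end{proof}

Proposition~\ref{prop:string} is a quantitative form of uniqueness for strings in $\mathcal{S}_M$. Its proof uses the cross products of solutions familiar from uniqueness proofs (see, e.g., \cite{BKY}). As in \cite{E}, we work at one point $x$ at a time.

\begin{proposition}\label{prop:string}
There is $\Lambda_0=\Lambda_0(M)$ with the following property. Let $\Lambda\ge\Lambda_0$, and let two strings in $\mathcal{S}_M$, with $\ell_1\le\ell_2$, satisfy $|m_1-m_2|\le e^{-\Lambda/2}$ on $[\frac1{2\Lambda},\frac1\Lambda]$. Then
\[
\int_0^{\ell_1}|w_1-w_2|\,dx\le K\Lambda^{-1/15}.
\]
\end{proposition}

\begin{proof}
Put $R=\Lambda^{9/5}$. Throughout, $\Lambda$ is large in terms of $M$.

\emph{Step 1: continuation.} The entire function
\[
\Xi(z)=\varphi_1(\ell_1,z)\varphi_2(\ell_2,z)\bigl(m_1(z)-m_2(z)\bigr)
\]
is bounded by $Ke^{K\sqrt{|z|}}$ everywhere and by $Ke^{-\Lambda/2}$ on the given segment. The map $z=(6+\zeta+1/\zeta)/(8\Lambda)$ sends $|\zeta|=1$ onto that segment, and sends $|\zeta|=100\Lambda R$ onto an ellipse enclosing $|z|\le8R$. The three circles theorem in $\zeta$, with radii $1$, $100\Lambda R$ and $200\Lambda R$, gives $\log|\Xi|\le-c\Lambda/\log\Lambda+K\sqrt R$ for $|z|\le8R$. Since $\sqrt R=\Lambda^{9/10}$, \eqref{eq:bounds} yields
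\begin{equation}\label{eq:cont}
|m_1-m_2|\le e^{-c\Lambda/\log\Lambda}\,\Gamma^2\qquad(|z|\le8R).
\end{equation}

\emph{Step 2: removing the poles.} Fix $x\in(0,\ell_1)$ and omit it from the notation. For $j,k\in\{1,2\}$ put
\[
\psi_k=\theta_k-m_1\varphi_k,\qquad G_{jk}=\varphi_j\psi_k ,
\]
with the same $m_1$ for both values of $k$. By \eqref{eq:growth} and \eqref{eq:cont},
\begin{equation}\label{eq:Gjj}
G_{12}G_{21}=G_{11}G_{22},\qquad |G_{jj}-G_j|\le\Gamma^2/R\quad(|z|\le8R).
\end{equation}
By \eqref{eq:rep}, the poles $z_n$ of $m_1$ are real and simple, and $|z_n|\ge c$. The principal part of $G_{jk}$ at $z_n$ is $a_{jn}a_{kn}/(1-z/z_n)$, where
$a_{jn}=z_n\lambda_1(\{1/z_n\})^{1/2}\varphi_j(z_n)$ is real.

Choose $R'\in[7R,8R]$ different from all $|z_n|$. On $|z|=R'$ the function $(1-z^2/R'^2)^2G_{jj}(z)$ is bounded by $K$. Integrating it against $dz/z$ gives
\[
\Bigl|G_{jj}(0)-\sum_{|z_n|<R'}(1-z_n^2/R'^2)^2a_{jn}^2\Bigr|\le K .
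\]
From now on, sums run over $|z_n|\le3R$. We have shown that $\sum a_{jn}^2\le K$. Hence
\[
f_{jk}(z)=G_{jk}(z)-\sum\frac{a_{jn}a_{kn}}{1-z/z_n}
\]
is analytic on $|z|\le3R$, and $|f_{jk}-G_{jk}|\le K\Gamma$. By Lemma~\ref{lem:weight}, $|f_{jj}|\le K$ and $|f_{jk}|\le Ke^{K\sqrt R}$ on $|z|\le R$. By \eqref{eq:Gjj}, $\min(|f_{12}|,|f_{21}|)\le K$ where $\Gamma\le2$. Lemma~\ref{lem:two} now shows that one of $f_{12},f_{21}$ is bounded by $K$ on $|z|\le r$, where $r=cR^{1/3}$. The facts used below are symmetric in the two indices, so we may assume that it is $f_{12}$.

\emph{Step 3: the cross Wronskian.} Consider the entire function
\[
P=G_{12}-G_{21}=\varphi_1\theta_2-\varphi_2\theta_1 ,
\]
and put $\eta=|P'(0)|\le K$. We claim that $\eta\le Kr^{-1/3}$, and may assume that $\eta\ge r^{-1/3}$. Let
\[
H=G_{11}+G_{22}-2G_{12}=(\varphi_1-\varphi_2)(\psi_1-\psi_2)-P .
\]
Both factors of the product vanish at $z=0$, and so does $P$. Thus $H(0)=0$ and $|H'(0)|=\eta$. By Step 2,
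\[
H(z)=\sum d_n\frac{z}{z_n-z}+f(z),\qquad d_n=(a_{1n}-a_{2n})^2,\qquad \sum d_n\le K,
\]
where $f$ is analytic and bounded by $K$ on $|z|\le r$, real on the real axis, and $f(0)=0$. Hence $|f'(0)|\le K/r$. The Schwarz lemma for the even part of $f$ gives $|\re f(it)|\le Kt^2/r^2$. It follows first that
\[
\frac\eta2\le\sum\frac{d_n}{|z_n|}\le K\left(\sum\frac{d_n}{1+z_n^2}\right)^{1/2},
\]
and then, for $1\le|t|\le r$, that
\[
-\re H(it)=\sum\frac{d_nt^2}{z_n^2+t^2}-\re f(it)\ge c\eta^2-K\frac{t^2}{r^2}.
\]
So there is $r_1=c\eta r\in[1,r]$ such that $-\re H(it)\ge c\eta^2$ for $1\le|t|\le r_1$. Since $1/R=o(\eta^2)$, \eqref{eq:CS} and \eqref{eq:Gjj} give, at these points $it$,
\[
2|G_{12}|\ge\re(G_{11}+G_{22}-H)\ge c\left(|G_1|^2+|G_2|^2+\eta^2\right)\ge c\,|G_{11}G_{22}| .
\]
In particular $G_{12}(it)\neq0$, and therefore $|G_{21}(it)|\le K$. Also $|G_{12}(it)|\le K$, because $f_{12}$ is bounded. Using \eqref{eq:growth} for $|t|\le1$, we conclude that $|P|\le K$ on the segment $[-ir_1,ir_1]$.

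This segment cuts the disc $|z|<r_1$ into two halves. In each half the harmonic measure of the arc is at most $K|z|/r_1$, and on the arc $|P|\le Ke^{K\sqrt{r_1}}$. Hence $|P|\le K$ on $|z|\le\sqrt{r_1}$. Cauchy's estimate gives $\eta\le K(\eta r)^{-1/2}$, which is the claim.

\emph{Step 4: conclusion.} The first iterates in \eqref{eq:volt} give
\[
P'(0)=\int_{[0,x)}(x-s)^2\,d(\omega_1-\omega_2)(s)=2U(x),\qquad\text{where } U''=w_1-w_2 .
\]
With $\delta=\Lambda^{-1/15}$, Step 3 says that $|U|\le K\delta^3$ on $[0,\ell_1]$. For $x\le\ell_1-2\delta$, the quotient $\delta^{-2}(U(x+2\delta)-2U(x+\delta)+U(x))$ is a weighted mean of $w_1-w_2$ over $[x,x+2\delta]$. Consequently
\[
|w_1(x)-w_2(x)|\le K\delta+|\omega_1-\omega_2|([x,x+2\delta)).
\]
Integrate in $x$, and use $|w_j|\le M$ on the remaining interval of length $2\delta$.
\end{proof}

We return to time scales. Functions on $\T$ are extended affinely over the gaps. In this way $C^1_\diamond$ becomes a subspace of
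\[
\mathcal{H}=\{y\in H^1(0,b):\ y\text{ is affine on every gap}\}.
\]
For rd-continuous $F$ one has $\int_0^bF\,\Delta t=\int_\T F\,dt+\sum_{(s,t)}(t-s)F(s)$ \cite{CV}. By reflection, the nabla integral of an ld-continuous $F$ is given by the same formula with $F(t)$ in place of $F(s)$. Therefore
\begin{equation}\label{eq:QD}
\J_\Delta=b+Q+D,\qquad \J_\nabla=b+Q-D,
\end{equation}
where
\begin{align*}
Q(y)&=\int_0^by'^2dt+\int_\T y^2dt+\sum_{(s,t)}\frac{t-s}2\left(y(t)^2+y(s)^2\right),\\
D(y)&=\sum_{(s,t)}\frac{t-s}2\left(y(t)^2-y(s)^2\right)=\int_0^bg\,yy'\,dt .
\end{align*}
For $-1\le z\le1$ we have $Q(y)-zD(y)=\int y'^2dt+\int y^2d\tau_z$, where $\tau_z$ is a nonnegative measure of mass $b$ on $\T$. Put
\begin{equation}\label{eq:mT}
m_\T(z)=\min\{Q(y)-zD(y):\ y\in\mathcal{H},\ y(0)=0,\ y(b)=1\},
\end{equation}
and call the minimizer $y_z$. Note that $1/b\le m_\T\le K$. The next lemma replaces the product by a family of sums, a device known in multiplicative programming \cite{KoKu}.

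\begin{lemma}\label{lem:value}
We have $D(y_z)\ge c\|g\|_\infty^3$ for $-1\le z\le1$, and
\begin{equation}\label{eq:value}
\sqrt{V_\T(\beta)}=\min_{-1<z<1}\frac{b+\beta^2m_\T(z)}{\sqrt{1-z^2}} .
\end{equation}
Every minimizer $z$ in \eqref{eq:value} is nonnegative.
\end{lemma}

\begin{proof}
Since $\tau_z$ is carried by $\T$, the function $y_z$ is also the minimizer in $H^1(0,b)$. Hence $y_z=\varphi(\cdot,-1)/\varphi(b,-1)$, where $\varphi$ belongs to the string $(b,\tau_z|_{[0,b)})$. As $\tau_z\ge0$, we have $\varphi_x(\cdot,-1)\ge1$, so $y_z'\ge c$ by \eqref{eq:growth}. A gap of length $h$ thus contributes at least $ch^3$ to $D(y_z)$. In particular $m_\T(z)\ge Q(y_z)\ge m_\T(0)$ for $z<0$, which proves the last assertion.

Next we show that $C^1_\diamond$ is dense in $\mathcal{H}$. It contains the constants, so it is enough to show that $f=0$ whenever $f\in\mathcal{H}$, $f(0)=0$ and $\int f'y'=0$ for all $y\in C^1_\diamond$. If $t$ is an isolated point of $\T$, then $\min(\cdot,t)\in C^1_\diamond$, and so $f(t)=0$. If $\tau$ is a nonatomic probability measure on $\T$, then $\int\min(\cdot,t)\,d\tau(t)$ is of class $C^1$ on $[0,b]$ and affine on the gaps. It therefore belongs to $C^1_\diamond$, and $\int f\,d\tau=0$. If a point of $\T$ is not in the closure of the set of isolated points, then each of its neighbourhoods contains a nonempty perfect subset of $\T$, and so carries such a $\tau$. By continuity $f=0$ on $\T$, and hence on $[0,b]$.

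Boundary values can be corrected by affine functions. So $V_\T(\beta)$ is the infimum of $(b+Q)^2-D^2$ over $y\in\mathcal{H}$ with $y(0)=0$, $y(b)=\beta$. For $X>|Y|$,
\[
\sqrt{X^2-Y^2}=\min_{-1<z<1}\frac{X-zY}{\sqrt{1-z^2}} .
\]
Taking $X=b+Q$, $Y=D$ and exchanging the two infima gives \eqref{eq:value}. The minimum is attained, since the quotient is continuous and tends to infinity as $z\to\pm1$.
\end{proof}

The last preliminary result attaches a string to $\T$, and shows that no information is lost in doing so. We fill each gap with a continuous problem of exactly the same cost. For a single step this is the modified equation of the St\"ormer-Verlet scheme (cf.\ \cite[Chapter~IX]{HLW}).

\begin{proposition}\label{prop:ts}
There is $M=M(b)$ such that one can assign to every $\T\in\mathcal{T}$ a string in $\mathcal{S}_M$ with the following properties.
\begin{itemize}
\item[(i)] The spectrum of $A$ lies in $(-1,1)$, and $\|A\|\le K\|g\|_\infty$. The Weyl function $m$ equals $m_\T$ on $[-1,1]$, and $-m'(0)\ge c\|g\|_\infty^3$.
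\item[(ii)] If $\T$ has $N<\infty$ boundary points in $\mathbb{R}$, then $\omega|_{(0,\ell)}$ is carried by at most $N-2$ points.
\item[(iii)] For two time scales with $\ell_1\le\ell_2$,
\[
d_H(\T_1,\T_2)^2\le4\int_0^b|g_1-g_2|\,dt\le K\int_0^{\ell_1}|w_1-w_2|\,dx .
\]
\end{itemize}
\end{proposition}

\begin{proof}
For $0\le h\le b$ let
\[
\gamma=2\arsinh\frac h2,\qquad p(h)=\frac{\sinh\gamma}{\gamma},\qquad q(h)=\frac{1+h^2/4}{p(h)} ,
\]
with $p(0)=q(0)=1$. The functions $p,q$ are smooth and positive. They satisfy $h\sqrt{q/p}=\gamma$ and $h\sqrt{pq}=\sinh\gamma$, and $\cosh\gamma=1+h^2/2$. The minimum of $\int_0^h(p(h)y'^2+q(h)y^2)\,dt$ with end values $\alpha_0,\alpha_1$ is therefore
\[
\sqrt{pq}\;\frac{(\alpha_0^2+\alpha_1^2)\cosh\gamma-2\alpha_0\alpha_1}{\sinh\gamma}
=\frac{(\alpha_1-\alpha_0)^2}h+\frac h2(\alpha_0^2+\alpha_1^2).
\]
This is the contribution to $Q$ of a gap of length $h$. Put
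\[
E(y)=\int_0^b\left(p(g)y'^2+q(g)y^2\right)dt .
\]
For $y\in\mathcal{H}$, it follows that $Q(y)$ is the minimum of $E$ among the $H^1$ functions that agree with $y$ on $\T$. The form $D$ depends only on the values on $\T$. Hence, for $|z|\le1$, we may replace $Q$ by $E$ and $\mathcal{H}$ by $H^1$ in \eqref{eq:mT}, and $E-zD$ is positive on $H^1_0\setminus\{0\}$.

Let $\chi$ solve $(p(g)\chi')'=q(g)\chi$ with $\chi(b)=1$ and $\chi^{[1]}(b)=0$, where $\chi^{[1]}=p(g)\chi'$. Then $1\le\chi\le K$ and $|\chi^{[1]}|\le K$. Define
\begin{gather*}
x(t)=\int_t^b\frac{dt'}{p(g)\chi^2},\qquad \ell=x(0),\\
\omega=\sum_{(s,t)}\frac{t-s}2\left(\chi(t)^2\delta_{x(t)}-\chi(s)^2\delta_{x(s)}\right),
\end{gather*}
discarding any mass at $\ell$. The map $x$ is bi-Lipschitz with constants depending only on $b$. The string lies in a class $\mathcal{S}_{M(b)}$, and (ii) is clear.

If $y(t)=\chi(t)u(x(t))$ and $u(\ell)=0$, then $D(y)=\int u^2d\omega$, and integration by parts gives $E(y)=\int_0^\ell u'^2dx$. Thus $1-zA>0$ for $-1\le z\le1$, and $m=m_\T$ there by \eqref{eq:dir}. The bound on $\|A\|$ follows from $|D|\le K\|g\|_\infty E$. Since $m(z)\le m(0)-zD(y_0)$, we have $m'(0)=-D(y_0)$, and Lemma~\ref{lem:value} completes (i).

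For (iii), put $S(t)=\int_t^bg\chi\chi'$. Summing the masses that come from $(t,b]$ gives
\[
w(x(t))=S(t)+\tfrac12g(t)\chi(t)^2
\]
whenever $t$ is not an endpoint of a gap. Regard $Y=(t,\chi,\chi^{[1]},S)$ and $\hat g=g(t)$ as functions of $x$. Then $Y(0)=(b,1,0,0)$ and, almost everywhere,
\begin{equation}\label{eq:system}
\begin{gathered}
\frac{dY}{dx}=\left(-p(\hat g)\chi^2,\ -\chi^2\chi^{[1]},\ -\bigl(1+\hat g^2/4\bigr)\chi^3,\ \hat g\chi^3\chi^{[1]}\right),\\
\hat g=2(w-S)/\chi^2 .
\end{gathered}
\end{equation}
This is a closed system driven by $w$. All its variables are bounded by $K$, and $\chi\ge1$. For two time scales we therefore have
\[
|\hat g_1-\hat g_2|+\left|\frac{d}{dx}(Y_1-Y_2)\right|\le K\left(|w_1-w_2|+|Y_1-Y_2|\right).
\]
Let $\eta=\int_0^{\ell_1}|w_1-w_2|$. Gronwall's inequality gives $|t_1-t_2|\le K\eta$ on $[0,\ell_1]$, and then $\int_0^{\ell_1}|g_1(t_1)-g_2(t_2)|\,dx\le K\eta$.

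A given gap of $\T_2$ can contain exactly one of $t_1(x),t_2(x)$ only if $t_1(x)$ is within $K\eta$ of one of its endpoints. Such $x$ form a set of measure at most $K\eta$. The lengths of the gaps add up to at most $b$, so $\int_0^{\ell_1}|g_2(t_1)-g_2(t_2)|\,dx\le K\eta$. Since $t_1$ maps $[0,\ell_1]$ onto $[0,b]$, the second inequality in (iii) follows.

For the first, let $\delta=d_H(\T_1,\T_2)>0$. By symmetry we may assume that some $t_0\in\T_2$ lies in a gap $(s,s+h)$ of $\T_1$, at distance at least $\delta$ from both ends. Then $h\ge2\delta$. For $h/2<\xi<h$ let $F_\xi(u)=1/u$ if $u>\xi$, and $F_\xi(u)=0$ otherwise. The integral $\int_0^{t_0}F_\xi(g_2)\,dt$ counts gaps, so it is an integer. On the other hand, $\int_0^{t_0}F_\xi(g_1)\,dt$ is an integer plus $(t_0-s)/h$. The two differ by at least $\delta/h$. Moreover $\int_{h/2}^h|F_\xi(u)-F_\xi(v)|\,d\xi\le4|u-v|/h$ for $u,v\ge0$. Integration in $\xi$ gives $\delta/2\le(4/h)\int_0^b|g_1-g_2|$, and the inequality follows.
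\end{proof}


\section{Main Results}

We write $V_j=V_{\T_j}$ and $m_j=m_{\T_j}$. For $r=\beta^2$ put
\[
\Phi_j(z,r)=\frac{b+rm_j(z)}{\sqrt{1-z^2}},\qquad W_j(r)=\min_{-1<z<1}\Phi_j(z,r)=\sqrt{V_j(\beta)} .
\]
By Lemma~\ref{lem:value}, every minimizer $z$ lies in $[0,1)$. It satisfies
\begin{equation}\label{eq:foc}
bz+r\left(zm_j(z)+(1-z^2)m_j'(z)\right)=0 .
\end{equation}

\begin{theorem}{\rm (The optimal values determine the time scale).}\label{thm:uniq}
Let $\T_1,\T_2\in\mathcal{T}$. Each of the following conditions implies $\T_1=\T_2$:
\begin{itemize}
\item[(i)] $V_1(\beta)=V_2(\beta)$ for infinitely many $\beta>0$;
\item[(ii)] $\T_1$ has $N<\infty$ boundary points in $\mathbb{R}$, and $V_1(\beta)=V_2(\beta)$ for $2N-1$ distinct $\beta>0$.
\end{itemize}
\end{theorem}

\begin{remark}
Cantor sets of zero or positive measure are allowed. For instance, $V_\T(1),V_\T(2),\dots$ determine any $\T\in\mathcal{T}$. In (ii) nothing is assumed about the structure of $\T_2$.
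\end{remark}

\begin{proof}
Suppose that $\T_1\ne\T_2$. Then $m_1\not\equiv m_2$. Otherwise Proposition~\ref{prop:string}, with $\Lambda\to\infty$, would give $w_1=w_2$ almost everywhere, contrary to Proposition~\ref{prop:ts}(iii).

We claim that if $W_1=W_2$ at $0<r_1<\dots<r_k$, then $m_1-m_2$ has at least $k$ distinct zeros in $[0,1)$. Choose a minimizer $z_{ji}$ of $\Phi_j(\cdot,r_i)$, and let $I_i$ be the closed interval with endpoints $z_{1i}$ and $z_{2i}$. Because the two minima are equal, $m_1\le m_2$ at $z_{1i}$ and $m_2\le m_1$ at $z_{2i}$. So $I_i$ contains a zero of $m_1-m_2$, and it remains to show that the $I_i$ are disjoint.

Both endpoints of $I_i$ minimize, for $r=r_i$, the function
\[
\frac1r\min(\Phi_1,\Phi_2)=\frac br\,\frac1{\sqrt{1-z^2}}+\frac{\min(m_1,m_2)}{\sqrt{1-z^2}} .
\]
If $z,z'\ge0$ minimize it for $r<r'$, respectively, then adding the two minimality inequalities gives $z\le z'$. Thus $\max I_i\le\min I_{i+1}$. Suppose that both equal $z$, and choose $j$ with $m_j(z)=\min(m_1(z),m_2(z))$. Then $z$ minimizes $\Phi_j(\cdot,r)$ for two values of $r$, and \eqref{eq:foc} forces $z=0$. Hence $z_{1i}=z_{2i}=0$, and \eqref{eq:foc} gives $m_1'(0)=m_2'(0)=0$. By Proposition~\ref{prop:ts}(i), both time scales equal $[0,b]$. This contradiction proves the claim.

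The function $m_1-m_2$ is analytic in a neighbourhood of $[-1,1]$, so it has finitely many zeros in that interval. This rules out (i).

In case (ii), the measure $\lambda_1$ in \eqref{eq:rep} is carried by at most $n=N-2$ points, and $m_1-m_2$ has distinct zeros $\zeta_1,\dots,\zeta_{2n+3}$ in $[0,1)$. Taking second divided differences in \eqref{eq:rep}, we get
\[
\int\frac{d(\lambda_1-\lambda_2)(\xi)}{(1-\zeta_1\xi)(1-\zeta_2\xi)(1-\zeta_i\xi)}=0,\qquad 3\le i\le2n+3 .
\]
Let $\Pi(\xi)=\prod_{i=1}^{2n+3}(1-\zeta_i\xi)$, which is positive on $[-1,1]$. The $2n+1$ integrands are linearly independent, so they span all quotients $F/\Pi$ with $F$ a polynomial of degree at most $2n$. Take for $F$ the square of the monic polynomial whose roots are the atoms of $\lambda_1$. This shows that $\lambda_2$ is carried by those atoms. Lagrange interpolation polynomials then give $\lambda_1=\lambda_2$. So $m_1-m_2$ is affine and has at least three zeros, contrary to $m_1\not\equiv m_2$.
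\end{proof}

To see the limits of recovery we use one family of finite time scales. For $n\ge1$ and $u$ on the boundary of the cube $[-1,1]^{n+1}$, let
\begin{equation}\label{eq:family}
\T_u=\{0,b\}\cup\left\{\frac{b\,(i+u_i/4)}{n+2}:\ 1\le i\le n+1\right\}.
\end{equation}
Some $u_i$ equals $\pm1$, so $d_H(\T_u,\T_{-u})\ge b/(2n+4)$. By the Borsuk-Ulam theorem, for any $n$ continuous real functions of $u$ there is a pair $u,-u$ at which each of them takes equal values.

\begin{remark}\label{rem:separate}
The product is essential in Theorem~\ref{thm:uniq}. Under $y(0)=\alpha$, $y(b)=\beta$, each of $\inf\J_\Delta$ and $\inf\J_\nabla$ is $b$ plus a quadratic form in $(\alpha,\beta)$. This gives six coefficients, which are continuous on the family \eqref{eq:family}. So two different time scales with nine points have the same optimal delta values and the same optimal nabla values, for all $\alpha$ and $\beta$. In the same way, for $N\ge4$, no $N-3$ prescribed values of $\beta$ separate all time scales with $N$ points. The number $2N-1$ thus has the right order.
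\end{remark}

\begin{theorem}{\rm (Logarithmic stability).}\label{thm:stab}
There are $K,c>0$, depending only on $b$, for which the following hold.
\begin{itemize}
\item[(i)] If $\T_1,\T_2\in\mathcal{T}$, $0<\varepsilon\le1/2$ and $|V_1-V_2|\le\varepsilon$ on $[0,1]$, then
\[
d_H(\T_1,\T_2)\le K\left(\log\frac1\varepsilon\right)^{-1/30}.
\]
\item[(ii)] For every $n\ge1$ there are $\T_1,\T_2\in\mathcal{T}$, each with $n+3$ points, such that
\[
d_H(\T_1,\T_2)\ge\frac cn,\qquad \sup_{\beta\in\mathbb{R}}\left|\frac{V_1(\beta)}{V_2(\beta)}-1\right|\le\left(\frac Kn\right)^n .
\]
\end{itemize}
\end{theorem}

\begin{remark}
For the pairs in (ii) one can take $\log(1/\varepsilon)\sim n\log n$. Hence (i) fails with exponent $-1$ in place of $-1/30$, and no H\"older estimate is possible. Instability of this kind is known for the Calder\'on problem from the work of Mandache \cite{Man}.
\end{remark}

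\begin{proof}
(i) Let $\Lambda=\log(1/\varepsilon)$. Since $d_H\le b$, we may assume that $\Lambda$ is large. Since $W_j\ge b$, we have $|W_1-W_2|\le K\varepsilon$ on $[0,1]$.

By \eqref{eq:rep}, $m_j$ is analytic and bounded by $K$ on a disc about $0$ whose radius depends only on $b$. Hence $\partial_z^2\Phi_j\ge b-Kr$ on an interval $[-c,c]$. Comparison with $z=0$ shows that every minimizer of $\Phi_j(\cdot,r)$ is at most $K\sqrt r$. So there is $r_0=r_0(b)\in(0,1]$ such that the minimizer $z_j(r)$ is unique for $0\le r\le r_0$. By the implicit function theorem it is smooth on that interval, with $z_j(0)=0$ and $|z_j'|\le K$. Also $W_j'=m_j(z_j)/\sqrt{1-z_j^2}$, so that
\[
|W_j''|\le K,\qquad W_j-rW_j'=\frac{b}{\sqrt{1-z_j^2}} .
\]
A difference quotient with step $\sqrt\varepsilon$ gives $|W_1'(r_0)-W_2'(r_0)|\le K\sqrt\varepsilon$. Therefore $|z_1(r_0)^2-z_2(r_0)^2|\le K\sqrt\varepsilon$.

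Suppose first that one of the numbers $z_j(r_0)$ is less than $1/\Lambda$. Then both are at most $K/\Lambda$. By \eqref{eq:foc}, $|m_j'(z_j(r_0))|\le K/\Lambda$, and so $|m_j'(0)|\le K/\Lambda$ for $j=1,2$. By Proposition~\ref{prop:ts}(i), all gaps of both time scales have length at most $K\Lambda^{-1/3}$. The same bound then holds for $d_H(\T_1,\T_2)$.

Otherwise, each $z\in[\frac1{2\Lambda},\frac1\Lambda]$ equals $z_1(r)$ for some $r\in[c/\Lambda,r_0]$. For this $r$,
\[
\frac{r\,(m_1(z)-m_2(z))}{\sqrt{1-z^2}}=W_1(r)-\Phi_2(z,r)\le W_1(r)-W_2(r)\le K\varepsilon .
\]
Exchanging the indices, we obtain $|m_1-m_2|\le K\Lambda\varepsilon\le e^{-\Lambda/2}$ on that segment. Propositions~\ref{prop:string} and~\ref{prop:ts}(iii) give $d_H(\T_1,\T_2)^2\le K\Lambda^{-1/15}$.

(ii) For the time scales \eqref{eq:family}, problem \eqref{eq:mT} is a quadratic problem in $n+1$ variables with coefficients continuous in $u$. The Taylor coefficients of $m_{\T_u}$ at $0$ are thus continuous in $u$. Choose $\T_1=\T_u$ and $\T_2=\T_{-u}$ so that those of orders $0,\dots,n-1$ agree. By Proposition~\ref{prop:ts}(i), $\|A_j\|\le K/n$. So by \eqref{eq:rep} the coefficient of order $k\ge2$ is at most $K(K/n)^{k-2}$ in modulus. Summing over $k\ge n$ and enlarging $K$, we get $|m_1-m_2|\le(K/n)^n$ on $[-1,1]$ for large $n$. For the remaining $n$ this bound is trivial. Since $1/b\le m_j\le K$, the assertion follows from \eqref{eq:value}.
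\end{proof}

\begin{corollary}\label{cor:L}
Use in both factors the Lagrangian $c_0+c_1y^2+c_2v^2$, with given constants $c_0,c_1\ge0$ and $c_2>0$. Then the map $\T\mapsto V_\T$ is injective on $\mathcal{T}$ if and only if $c_0c_1>0$.
\end{corollary}

\begin{proof}
If $c_0c_1>0$, multiplying $t$ by $\sqrt{c_1/c_2}$ and $y$ by $\sqrt{c_1/c_0}$ reduces the problem, up to a constant factor, to that of Theorem~\ref{thm:uniq}. If $c_1=0$, the affine function minimizes both factors, and $V_\T$ does not depend on $\T$. If $c_0=0$, then $V_\T(\beta)=\beta^4V_\T(1)$. The number $V_{\T_u}(1)$ is continuous in $u$, so it does not separate the family \eqref{eq:family} with $n=1$.
\end{proof}

\begin{example}
Let $\T=\{0,h,\dots,nh\}$, with $nh=b$. The sum defining $D$ telescopes, so $m_\T(z)=m_0-hz/2$. The form $E$ has constant coefficients, which gives
\[
m_0=\sqrt{1+h^2/4}\;\coth\left(2n\arsinh\frac h2\right),\qquad
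V_\T(\beta)=\left(b+m_0\beta^2\right)^2-\frac{h^2\beta^4}4 .
\]
For $\T=[0,b]$ we get $V_\T(\beta)=(b+\beta^2\coth b)^2$. In both cases $m_\T$ is affine, so the measure $\lambda$ is zero. By the proof of Theorem~\ref{thm:uniq}(ii), the optimal values at any three positive $\beta$ distinguish such a time scale from every other member of $\mathcal{T}$, however many points it has.
\end{example}


\section{Conclusion}

For the Lagrangian $1+y^2+v^2$, the optimal values of the delta problem and of the nabla problem together carry at most six numbers about a time scale with given endpoints. Those of the delta-nabla problem determine the whole time scale, with logarithmic stability. We have not found the best exponent in Theorem~\ref{thm:stab}: the supremum of the admissible exponents lies between $1/30$ and $1$. We also leave open whether the Lagrangian $y^2+v^2$, excluded by Corollary~\ref{cor:L} when $y(0)=0$, determines the time scale when both boundary values vary.


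\end{document}
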